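\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\aref}{\alpha_{\mathrm{ref}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{An elementary proof of validity for the stabilized
CV-TMLE global test with multiple endpoints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small trials often pool several endpoints into one test of treatment
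benefit. Zhou et al.\ (2026) learn the pooling weights by cross-validated
targeted maximum likelihood estimation (CV-TMLE) and shrink them toward a
reference. Their guarantees rest on a quoted limit theorem from a literature
that relies on empirical process theory. We give a self-contained proof of
that theorem, for linear and logistic targeting, and of the results on
Type~I error, fixed alternatives and local power. The fluctuation parameter
traces a curve in $L^2$. Cutting the curve into short arcs and applying the
fundamental theorem of calculus on each replaces the entropy argument by one
second-moment calculation. Two elementary bounds on the training $p$-value
then determine the limit of the weights. We also state a condition on the
training-fold estimates that the original proof uses implicitly, and show
that Type~I error control can fail without it.
\end{abstract}

\noindent\textbf{Keywords:} CV-TMLE; cross-fitting; global tests;
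multiple endpoints; data-adaptive target parameters

\section{Introduction}

\subsection{Global tests with learned weights}

A rare disease trial may be too small to establish benefit on any one
outcome. A global test asks whether at least one outcome improves, usually
by testing a fixed weighted average \citep{obrien1984}. \citet{zhou2026}
choose the weights on training folds, move them toward reference weights
when the training evidence is weak, and estimate the weighted effect on
validation folds. Their Theorem~1, quoted from \citet{vdl2015}, gives
asymptotic normality of the estimator. From it they deduce that the test has
the correct level, is consistent, and has the local power of the reference
test (their Propositions~1--3).

\subsection{Why sample splitting does not finish the proof}

A function fitted on the training sample can be averaged over the validation
sample at the cost of Chebyshev's inequality. A targeted fit is not such a
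function, because its fluctuation parameter $\epsilon$ is estimated from the
validation data. Nor is there a rate of convergence for $\epsilon$ that
would make a Taylor remainder of size $\sqrt n\,\epsilon^2$ negligible.
Some control that is uniform in $\epsilon$ is called for.

\subsection{Contribution and scope}

Lemma~\ref{lem:arc} supplies this control in a few lines. We use it to prove
all four results, keeping their original numbers. The main text needs no
covering numbers, chaining, weak convergence of processes or likelihood
expansions. The only limit theorems it uses are the law of large numbers and
the central limit theorem. It covers every case of
Theorem~\ref{thm:main} that arises for the test. The remaining case, a
logistic step with unbounded inverse weights or unbounded $\epsilon$, is
treated in Appendix~\ref{app} by the same cutting argument and Doob's
inequality.

Two points of formulation deserve notice. First, \citet{zhou2026} describe
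targeting with a single fluctuation parameter but do not name the submodel.
We treat both standard choices, each with fold-specific or pooled targeting,
and make no claim about vector-valued fluctuations. Second, their proofs take
the usual large-sample behavior of the training-fold TMLE for granted. We
list the part that we need as Assumption~\ref{as:train}.
Proposition~\ref{prop:counter} shows that it cannot be omitted.

Section~\ref{sec:related} discusses earlier work.
Sections~\ref{sec:setup} and~\ref{sec:method} fix the problem and the
procedure. Section~\ref{sec:theory} contains the proofs,
Section~\ref{sec:counter} the counterexample, and Section~\ref{sec:end}
closing remarks.

\section{Related work}\label{sec:related}

\subsection{CV-TMLE and cross-fitting}

The standard treatment of the dependence on $\epsilon$ is the
entropy-integral equicontinuity lemma of \citet[Lemma~2]{zheng2010}, which is
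also used by \citet{bibaut2017} and \citet{levy2018}. \citet{vdl2015} and
\citet{hubbard2016} develop inference for data-adaptive targets.
\citet{liu2026} give a detailed analysis of cross-fitted one-step TMLE under
$o_P(n^{-1/4})$ nuisance rates. The expansion in Step~1 of our proof of
Theorem~\ref{thm:main} is standard in this literature, and conditioning on
the training sample is the usual cross-fitting device
\citep{schick1986,chernozhukov2018}.

\subsection{Tests with a learned direction}

The stabilization rule, and the plan of showing that the weights settle at
the reference under the null and at the oracle under alternatives, are due
to \citet{zhou2026}. \citet{zhang2024} use a related anchoring idea for
projection tests. \citet{he2026} show that a cross-fitted heterogeneity test
can over-reject when the learned rule does not settle. Our counterexample
exploits the same phenomenon.

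\subsection{Classical ingredients}

Bounding a function by one value plus the integral of its derivative is the
one-dimensional Sobolev inequality. \citet{gallagher1967} applies it on
short intervals and sums, as we do. Identity~\eqref{eq:unbiased} is the
unbiasedness of augmented inverse probability weighting \citep{robins1994}.
The upper bound in~\eqref{eq:p} is the projection bound of
\citet{scheffe1953}. The consistency argument for a monotone score is in
\citet[Lemma~5.10]{vaart1998}, and the martingale in Appendix~\ref{app} is in
\citet{shorack1986}. Our contribution is the use of these tools to remove
empirical process theory from the present problem.

\section{The statistical estimation problem}\label{sec:setup}

\subsection{Data and hypotheses}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates
$W$, treatment $A\in\{0,1\}$ and endpoints $Y\in\mathbb R^K$. Write
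$Pf=\int f\,dP$, let $P_n$ be the empirical measure, and let $\|\cdot\|$ be
the $L^2(P_0)$ norm. Put $g_0(a\mid W)=P_0(A=a\mid W)$,
$Q_{0,k}(A,W)=\E(Y^{(k)}\mid A,W)$ and
\[
 \psi_k=\psi_k(P_0)=P_0\{Q_{0,k}(1,W)-Q_{0,k}(0,W)\}.
\]
The global null $H_0$ states that $\psi_k\le0$ for every $k$. For $\alpha$
in the probability simplex $\Delta\subset\mathbb R^K$, set
$\psi_\alpha=\sum_k\alpha_k\psi_k$ and
$Q_{0,\alpha}=\sum_k\alpha_kQ_{0,k}$.

\subsection{Influence curves}

For a treatment mechanism $g$ and a regression $Q$, define
$H_g(A,W)=(2A-1)/g(A\mid W)$ and
\[
 \varphi(\alpha,Q,g)=H_g(A,W)\{\alpha^\top Y-Q(A,W)\}+Q(1,W)-Q(0,W).
\]
Since $\E\{H_{g_0}Q(A,W)\mid W\}=Q(1,W)-Q(0,W)$, every law $P$ with treatment
mechanism $g_0$ satisfies
\begin{equation}\label{eq:unbiased}
 P\varphi(\alpha,Q,g_0)=P(H_{g_0}\alpha^\top Y)=\psi_\alpha(P)
 \qquad\text{for every integrable }Q.
\end{equation}
The efficient influence curve is
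$D_\alpha=\varphi(\alpha,Q_{0,\alpha},g_0)-\psi_\alpha$. It is linear in
$\alpha$, so its variance has the form $\sigma_\alpha^2=\alpha^\top\rho\alpha$
for a covariance matrix $\rho$. The test is built on the ratio
$\theta_\alpha=\psi_\alpha/\sigma_\alpha$. As its definition requires, we take
$\sigma_\alpha>0$ on $\Delta$ whenever the test is discussed.

\section{The testing procedure}\label{sec:method}

\subsection{CV-TMLE}

Split the sample, independently of the data, into a fixed number $V\ge2$ of
folds of sizes $n_v$, with $n_v/n\to1/V$. Let $P_v^1$ be the empirical
measure of fold $v$ and put $\G_v=\sqrt{n_v}(P_v^1-P_0)$. The other folds
form the training sample for $v$.

\paragraph{Step 1: Training.}
The training sample yields weights $\alpha_v\in\Delta$, a treatment mechanism
$g_v$, and an initial fit $Q_v=\sum_k\alpha_{v,k}Q_{k,v}$ built from
endpoint-specific fits $Q_{k,v}$.

\paragraph{Step 2: Targeting.}
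The fit is moved along the linear or the logistic submodel,
\[
 Q_{v,t}=Q_v+tH_{g_v}
 \qquad\text{or}\qquad
 Q_{v,t}=\expit(\logit Q_v+tH_{g_v}).
\]
For the logistic form, the endpoints are rescaled so that they lie in $[0,1]$
and the true and fitted regressions lie in $(0,1)$. Write
$\varphi_{v,t}=\varphi(\alpha_v,Q_{v,t},g_v)=a_{v,t}+b_{v,t}$, where
\[
 a_{v,t}=H_{g_v}(\alpha_v^\top Y-Q_{v,t}),\qquad
 b_{v,t}=Q_{v,t}(1,W)-Q_{v,t}(0,W).
\]
In both submodels $a_{v,t}$ is strictly decreasing in $t$ and $b_{v,t}$ is
increasing. If $\delta\le g_v\le1-\delta$, differentiation gives
\begin{equation}\label{eq:deriv}
 |\partial_ta_{v,t}|\le\delta^{-2},\qquad
 |\partial_tb_{v,t}|\le\delta^{-2}.
\end{equation}
Fold-specific targeting takes $\epsilon_v$ to be the root of $P_v^1a_{v,t}=0$.
Pooled targeting takes every $\epsilon_v$ to be the root of
$\sum_vP_v^1a_{v,t}=0$. If there is no root, set $\epsilon_v=0$.

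\paragraph{Step 3: Inference.}
Put
\[
 \hat\psi_v=P_v^1b_{v,\epsilon_v},\qquad
 D_v^*=\varphi_{v,\epsilon_v}-\hat\psi_v,\qquad
 \hat\psi_\CV=\frac1V\sum_v\hat\psi_v,\qquad
 \tilde\psi_n=\frac1V\sum_v\psi_{\alpha_v}.
\]
Let $\hat\sigma_\CV^2$ be the empirical variance of the $n$ values
$D_v^*(O_i)$, where $v$ is the fold containing $i$. The test rejects when
$T_\CV=\sqrt n\,\hat\psi_\CV/\hat\sigma_\CV$ exceeds a Student quantile
$t_{1-\gamma}(\nu)$. The degrees of freedom tend to infinity, so this
threshold tends to the normal quantile $z_{1-\gamma}$.

\subsection{Stabilized weights}

The test uses $g_v=g_0$ and the following weights. On the training sample for
$v$, compute TMLEs $\hat\psi^{\mathrm{tr}}_{k,v}$ of the $\psi_k$ and the
empirical covariance $\hat\rho_v$ of their influence curves. Let
$\hat\alpha_v$ maximize
\[
 \hat\theta_{\alpha,v}
 =\frac{\sum_k\alpha_k\hat\psi^{\mathrm{tr}}_{k,v}}
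       {(\alpha^\top\hat\rho_v\alpha)^{1/2}}
\]
over $\Delta$, and put $T_v^*=\sqrt{n-n_v}\,\max_\alpha\hat\theta_{\alpha,v}$.
Let $p_v$ be the probability, given the data, that
$\max_\alpha\alpha^\top Z/(\alpha^\top\hat\rho_v\alpha)^{1/2}\ge T_v^*$ for
$Z\sim N(0,\hat\rho_v)$. As in the original theory, this probability is
evaluated exactly. For fixed $C>0$ and $\aref\in\Delta$, set
\[
 \alpha_v=(1-\lambda_v)\hat\alpha_v+\lambda_v\aref,\qquad
 \lambda_v=\min(1,\,Cp_v\log n).
\]

\section{Theoretical properties}\label{sec:theory}

\subsection{Asymptotic linearity and regularity conditions}

In the first result, $\alpha_v$, $Q_v$ and $g_v$ may be any functions of the
training sample, and $\epsilon_v$ any function of the whole sample. The exact
remainder is $R_v=\hat\psi_v-\psi_{\alpha_v}+P_0D_v^*$.

\begin{theorem}[\citealp{vdl2015}, in the form given by \citealp{zhou2026}]
\label{thm:main}
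Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
 \item $V^{-1}\sum_vP_v^1D_v^*=o_P(n^{-1/2})$;
 \item for some constant $M$, $\max_v\sup_o|D_v^*(o)|\le M$ with probability
       tending to one;
 \item $\|D_v^*-D\|\pto0$ for each $v$ and a fixed $D\in L^2(P_0)$;
 \item $V^{-1}\sum_vR_v=o_P(n^{-1/2})$.
\end{enumerate}
Then $P_0D=0$ and $\hat\psi_\CV-\tilde\psi_n=P_nD+o_P(n^{-1/2})$. Hence
\[
 \sqrt n\,(\hat\psi_\CV-\tilde\psi_n)\dto N(0,P_0D^2).
\]
Condition~(ii) may be omitted if the submodel is linear, or if it is logistic
with $\epsilon_v=O_P(1)$ and $\delta\le g_v\le1-\delta$ for a fixed
$\delta>0$.
\end{theorem}

The proof rests on one inequality. A dot denotes $\partial_t$, and an empty
supremum is zero.

\begin{lemma}[Curves of finite length]\label{lem:arc}
Let $\G=\sqrt m(P_m-P_0)$ be formed from $m$ independent draws from $P_0$.
Let $f_t\in L^2(P_0)$ be nonrandom functions indexed by an interval $I$,
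pointwise continuously differentiable in $t$, with
$\int_I\|\dot f_t\|\,dt\le L$. For every integer $N\ge1$,
\[
 \E\sup\bigl\{(\G f_t)^2:\ t\in I,\ \|f_t\|\le L/N\bigr\}\le4L^2/N.
\]
\end{lemma}

\begin{proof}
Cut $I$ into $N$ intervals $J$ with $\int_J\|\dot f_t\|\,dt\le L/N$. Keep
those that contain a point $s$ with $\|f_s\|\le L/N$, and fix such a point in
each. For $t\in J$, the fundamental theorem of calculus and Fubini's theorem
give
\[
 |\G f_t|\le Z_J:=|\G f_s|+\int_J|\G\dot f_u|\,du.
\]
Since $\E(\G h)^2\le\|h\|^2$ for every $h$, Minkowski's inequality gives
$(\E Z_J^2)^{1/2}\le2L/N$. The supremum is at most $\sum_JZ_J^2$, a sum of at
most $N$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Reduction.} It is enough to show that, for each $v$,
\begin{equation}\label{eq:key}
 \G_v(D_v^*-D)\pto0.
\end{equation}
Indeed, the definition of $R_v$ with (i) and (iv), followed
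by~\eqref{eq:key} and $n_v/n\to1/V$, gives
\[
 \hat\psi_\CV-\tilde\psi_n
 =\frac1V\sum_v(P_v^1-P_0)D_v^*+o_P(n^{-1/2})
 =(P_n-P_0)D+o_P(n^{-1/2}).
\]
Also $P_v^1D_v^*\pto P_0D$ by~\eqref{eq:key} and (iii), so (i) forces
$P_0D=0$. The central limit theorem then applies.

\emph{Step 2: The curve.} Let $f_t$ be $\varphi_{v,t}-D$ minus its
$P_0$-mean. This curve depends only on the training sample, and
\[
 \G_vf_{\epsilon_v}=\G_v(D_v^*-D),\qquad
 \|f_{\epsilon_v}\|\le\|D_v^*-D\|\pto0.
\]
Suppose that the training sample determines an interval $I$ over which the
curve has length at most a constant $L>0$. Lemma~\ref{lem:arc}, applied given
the training sample, and Markov's inequality yield
\begin{equation}\label{eq:three}
 \Pr(|\G_vf_{\epsilon_v}|>x)
 \le\Pr(\epsilon_v\notin I)+\Pr(\|f_{\epsilon_v}\|>L/N)+\frac{4L^2}{Nx^2}.
\end{equation}
Letting $n\to\infty$ and then $N\to\infty$ removes the last two terms.

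\emph{Step 3: The interval.} For the linear submodel, take
$I=\{t:\varphi_{v,t}\in L^2(P_0),\ \|f_t\|\le1\}$. As $f_t$ is affine in $t$,
this is an interval over which the curve traces a segment in the unit ball.
Thus $L=2$ works, and $\Pr(\epsilon_v\notin I)\to0$.

For the logistic submodel with $\epsilon_v=O_P(1)$ and
$\delta\le g_v\le1-\delta$, take $I=[-\tau,\tau]$. By~\eqref{eq:deriv},
$L=4\tau/\delta^2$ works, and $\limsup_n\Pr(\epsilon_v\notin I)\to0$ as
$\tau\to\infty$.

In both cases \eqref{eq:three} proves~\eqref{eq:key} without using~(ii).
Appendix~\ref{app} proves~\eqref{eq:key} for the logistic submodel in general.
\end{proof}

We now specialize to a trial, under the three assumptions of
\citet{zhou2026}.

\begin{assumption}[Known design]\label{as:rct}
For some $\delta>0$, $\delta\le g_0\le1-\delta$, and $g_v=g_0$.
\end{assumption}

\begin{assumption}[Bounded endpoints]\label{as:bdd}
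The vector $Y$ is bounded.
\end{assumption}

\begin{assumption}[Consistent regressions]\label{as:cons}
For all $k$ and $v$, $\|Q_{k,v}-Q_{0,k}\|\pto0$.
\end{assumption}

\begin{lemma}[Convergent weights]\label{lem:rct}
Under Assumptions~\ref{as:rct}--\ref{as:cons}, if $\alpha_v\pto\alpha^*$ for
every $v$ and a fixed $\alpha^*$, then
\[
 \hat\psi_\CV-\tilde\psi_n=P_nD_{\alpha^*}+o_P(n^{-1/2}),\qquad
 \hat\sigma_\CV^2\pto\sigma_{\alpha^*}^2.
\]
\end{lemma}

\begin{proof}
If $h_n$ depends only on the training sample and $\|h_n-h\|\pto0$ for a fixed
$h\in L^2(P_0)$, then the conditional Markov inequality and the law of large
numbers give
\begin{equation}\label{eq:markov}
 P_v^1(h_n-h)^2\pto0,\qquad P_v^1h_n\pto P_0h.
\end{equation}

\emph{Step 1: The fluctuation vanishes.} Let $Q_*=Q_{0,\alpha^*}$, and let
$Q_{*,t}$ be its fluctuation. We have $\|Q_v-Q_*\|\pto0$. By
Assumption~\ref{as:rct}, this persists when $A$ is set to $0$ or to $1$. For
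fixed $t$, the map $Q_v\mapsto Q_{v,t}$ is pointwise Lipschitz with constant
at most $e^{|t|/\delta}$. Hence~\eqref{eq:markov} gives
\[
 P_v^1a_{v,t}\pto P_0\{H_{g_0}(Q_*-Q_{*,t})\},
\]
which is positive for $t<0$ and negative for $t>0$. The fold-specific and
pooled scores are continuous and strictly decreasing. So for each $t>0$,
their roots exist and lie in $(-t,t)$ with probability tending to one. Thus
$\epsilon_v\pto0$.

\emph{Step 2: The conditions.} By~\eqref{eq:deriv}, replacing $\epsilon_v$
by $0$ changes $a_{v,\epsilon_v}$ and $b_{v,\epsilon_v}$ uniformly by
$o_P(1)$. Applying~\eqref{eq:markov} to $b_{v,0}$ and $\varphi_{v,0}$ gives
$\hat\psi_v\pto\psi_{\alpha^*}$ and
\begin{equation}\label{eq:both}
 \|D_v^*-D_{\alpha^*}\|\pto0,\qquad P_v^1(D_v^*-D_{\alpha^*})^2\pto0.
\end{equation}
The first limit is (iii). Condition~(i) is the score equation, because
$P_v^1D_v^*=P_v^1a_{v,\epsilon_v}$. Condition~(iv) holds because
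$R_v=P_0\varphi_{v,\epsilon_v}-\psi_{\alpha_v}=0$ by~\eqref{eq:unbiased}.
Theorem~\ref{thm:main} therefore applies, with no need for~(ii). By the
second limit in~\eqref{eq:both}, $\hat\sigma_\CV$ differs by $o_P(1)$ from
the empirical standard deviation of the $D_{\alpha^*}(O_i)$, which tends to
$\sigma_{\alpha^*}$.
\end{proof}

\subsection{Type~I error under the global null}

The proofs in \citet{zhou2026} invoke asymptotic normality of the training
TMLEs and consistency of their estimated covariance. We need only the
following consequence.

\begin{assumption}[Training-fold estimates]\label{as:train}
For all $k$ and $v$, $\hat\psi^{\mathrm{tr}}_{k,v}-\psi_k=O_P(n^{-1/2})$ and
$\hat\rho_v\pto\rho$.
\end{assumption}

This holds automatically if the training TMLEs are themselves
cross-validated, with inner fits that satisfy Assumption~\ref{as:cons}. To
see this, apply Lemma~\ref{lem:rct} and~\eqref{eq:both} inside the training
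sample, with the weights fixed at each vertex of $\Delta$.

Under Assumption~\ref{as:train},
$(\alpha^\top\hat\rho_v\alpha)^{1/2}\pto\sigma_\alpha$ uniformly on $\Delta$,
and $\min_\Delta\sigma_\alpha>0$ by compactness. Write
$Z=\hat\rho_v^{1/2}\xi$ with $\xi$ standard normal in $\mathbb R^K$. Each
ratio in the definition of $p_v$ is standard normal, and is at most $|\xi|$ by
Cauchy--Schwarz. With $\bar\Phi$ the normal survival function and
$\E|\xi|^2=K$, we obtain
\begin{equation}\label{eq:p}
 p_v\ge\bar\Phi(T_v^*),\qquad\text{and}\qquad
 p_v\le K/(T_v^*)^2\quad\text{if }T_v^*>0.
\end{equation}
Nothing else about the distribution of $p_v$ will be used.

\begin{proposition}[Level]\label{prop:null}
Under Assumptions~\ref{as:rct}--\ref{as:train} and $H_0$, the rejection
probability has limit superior at most $\gamma$. It tends to $\gamma$ if
every $\psi_k$ is zero.
\end{proposition}

\begin{proof}
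\emph{Step 1: The weights.} Since $\psi_\alpha\le0$ on $\Delta$,
\[
 T_v^*\le
 \frac{\sqrt n\,\max_k|\hat\psi^{\mathrm{tr}}_{k,v}-\psi_k|}
      {\min_\alpha(\alpha^\top\hat\rho_v\alpha)^{1/2}}=O_P(1).
\]
By~\eqref{eq:p}, $1/p_v=O_P(1)$. So with probability tending to one,
$Cp_v\log n\ge1$ and $\alpha_v=\aref$ for all $v$, and then
$\tilde\psi_n=\psi_{\aref}$.

\emph{Step 2: The statistic.} Lemma~\ref{lem:rct} now gives
\begin{equation}\label{eq:T}
 T_\CV=\frac{\sqrt n\,P_nD_{\aref}}{\sigma_{\aref}}
       +\frac{\sqrt n\,\psi_{\aref}}{\hat\sigma_\CV}+o_P(1).
\end{equation}
The first term tends in law to $N(0,1)$. The second is nonpositive, and it is
zero when every $\psi_k$ is zero.
\end{proof}

\subsection{Fixed and local alternatives}

\begin{proposition}[Fixed alternatives]\label{prop:alt}
Let Assumptions~\ref{as:rct}--\ref{as:train} hold. Suppose that some
$\psi_k>0$ and that $\theta_\alpha$ has a unique maximizer $\alpha_0$ on
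$\Delta$. Then
\[
 \sqrt n\,(\hat\psi_\CV-\tilde\psi_n)\dto N(0,\sigma_{\alpha_0}^2),\qquad
 \hat\sigma_\CV^2\pto\sigma_{\alpha_0}^2,
\]
and the power tends to one.
\end{proposition}

\begin{proof}
\emph{Step 1: The weights.} We have $\hat\theta_{\alpha,v}\pto\theta_\alpha$
uniformly on $\Delta$, so $\theta_{\hat\alpha_v}\pto\theta_{\alpha_0}$.
Continuity, compactness and uniqueness give $\hat\alpha_v\pto\alpha_0$. Also
$T_v^*/\sqrt{n-n_v}\pto\theta_{\alpha_0}$, which is positive because some
$\psi_k$ is. By~\eqref{eq:p}, $p_v=O_P(1/n)$. Thus $\lambda_v\pto0$ and
$\alpha_v\pto\alpha_0$.

\emph{Step 2: The statistic.} Lemma~\ref{lem:rct} gives both limits. Hence
$T_\CV/\sqrt n\pto\theta_{\alpha_0}>0$.
\end{proof}

As in the original proof, local alternatives are contiguous. That is, they
are laws $P_{0,n}$ with the same design and outcome bounds as $P_0$, such that
events whose probability tends to zero under $P_0^{\otimes n}$ also have
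probability tending to zero under $P_{0,n}^{\otimes n}$.

\begin{proposition}[Local alternatives]\label{prop:local}
Let Assumptions~\ref{as:rct}--\ref{as:train} hold at $P_0$, with every
$\psi_k(P_0)=0$. Along local alternatives with
$\psi_k(P_{0,n})=\eta_k/\sqrt n$, the power tends to
\[
 \bar\Phi\bigl(z_{1-\gamma}-\aref^\top\eta/\sigma_{\aref}\bigr).
\]
\end{proposition}

\begin{proof}
The function $D=D_{\aref}=\varphi(\aref,Q_{0,\aref},g_0)$ is bounded. Under
$P_0$ we have $T_\CV=\sqrt n\,P_nD/\sigma_{\aref}+o_P(1)$ by~\eqref{eq:T},
and $P_nD^2\pto\sigma_{\aref}^2$. Contiguity carries both statements over to
$P_{0,n}$. Taking expectations in the second gives
$P_{0,n}D^2\to\sigma_{\aref}^2$, while~\eqref{eq:unbiased} gives
$P_{0,n}D=\aref^\top\eta/\sqrt n$ exactly. By the central limit theorem for
bounded triangular arrays,
$T_\CV\dto N(\aref^\top\eta/\sigma_{\aref},1)$.
\end{proof}

\section{An overfitted training fold}\label{sec:counter}

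Assumption~\ref{as:cons} does not constrain a fit at its own training points,
which is where an ordinary training TMLE evaluates it. This is why
Assumption~\ref{as:train} has to be stated. The example below is not used in
the preceding proofs.

\begin{proposition}[Failure without Assumption~\ref{as:train}]
\label{prop:counter}
There are a law with every $\psi_k=0$ and a regression learner that satisfy
Assumptions~\ref{as:rct}--\ref{as:cons}, for which the limiting rejection
probability exceeds $\gamma$ for every $\gamma\in(0,1/2)$.
\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} Take $K=V=2$, $g_0=1/2$ and linear targeting,
and write $H=H_{g_0}$. Let $W$ be uniform on $[0,1]$, let $Y^{(1)},Y^{(2)}$ be
fair signs, and let these and $A$ be mutually independent. Then $Q_{0,k}=0$
and $\rho=4I_2$. Let $j_v$ be the endpoint with the larger training mean of
$HY^{(k)}$, with ties resolved in favor of $1$. Put $c_k=1$ for $k=j_v$ and
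$c_k=-1$ otherwise. Define $Q_{k,v}(1-A_i,W_i)=(1-2A_i)c_k$ for training
observations $i$, and $Q_{k,v}=0$ elsewhere. The fit is zero almost
everywhere, so Assumption~\ref{as:cons} holds.

\emph{Step 2: The weights.} Linear targeting leaves $\varphi$ unchanged when
$g_0=1/2$. For endpoint $k$, it equals $HY^{(k)}+c_k$ at the training points,
so $\hat\psi^{\mathrm{tr}}_{k,v}=c_k+o_P(1)$ and $\hat\rho_v\pto4I_2$. The
ratio $\alpha^\top c/(2|\alpha|)$ has its unique maximum, which is positive,
at the vertex $e_{j_v}$. Step~1 of the proof of Proposition~\ref{prop:alt}
therefore gives $\alpha_v-e_{j_v}\pto0$. On the validation fold,
$\varphi_{v,t}=H\alpha_v^\top Y$ almost surely, and so $\hat\sigma_\CV\pto2$.

\emph{Step 3: The limit.} The four variables
$Z_{v,k}=\sqrt{n_v}\,P_v^1(HY^{(k)})/2$ converge jointly to independent
standard normals, and $T_\CV=(Z_{1,j_1}+Z_{2,j_2})/\sqrt2+o_P(1)$. Let $S$ be
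the limit of $\frac12\sum_{v,k}Z_{v,k}$ and $B_v$ the limit of
$(Z_{v,1}-Z_{v,2})/\sqrt2$. These are independent standard normals. Each fold
selects the endpoint for the other, so
\[
 \sqrt2\,T_\CV\dto S+\frac{B_1\sgn B_2+B_2\sgn B_1}{\sqrt2}
 =S+\sgn(B_1B_2)\,\frac{|B_1|+|B_2|}{\sqrt2}.
\]
The sign is fair and independent of $(S,|B_1|,|B_2|)$. For
$x=\sqrt2\,z_{1-\gamma}>0$, the function
$u(r)=\{\bar\Phi(x-r)+\bar\Phi(x+r)\}/2$ is strictly increasing on
$[0,\infty)$. The limiting rejection probability is thus
\[
 \E\,u\Bigl(\frac{|B_1|+|B_2|}{\sqrt2}\Bigr)
 >\E\,u\Bigl(\frac{|B_1+B_2|}{\sqrt2}\Bigr)
 =\Pr\Bigl(S+\frac{B_1+B_2}{\sqrt2}>x\Bigr)=\gamma.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:end}

The guarantees for the stabilized test follow from the second-moment bound in
Lemma~\ref{lem:arc} and the two $p$-value bounds in~\eqref{eq:p}. No
convergence rate for the regressions is needed. With linear targeting, the
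fits need not be bounded, and the proofs of Propositions~\ref{prop:null}
and~\ref{prop:alt} use Assumption~\ref{as:bdd} only through
$\E|Y|^2<\infty$. They therefore also cover Gaussian endpoints. For practice,
Section~\ref{sec:counter} shows that overfitting within the training sample
can defeat stabilization, and a second layer of cross-validation prevents
this.

\appendix
\section{Logistic targeting without bounds on $g_v$ or $\epsilon_v$}\label{app}

We prove~\eqref{eq:key} from (ii) and (iii) for the logistic submodel. Drop
the index $v$ and put $m=n_v$. Expectations are conditional on the training
sample, and $c$ denotes constants that depend only on $M$.

\paragraph{Truncation and cutting.}
Since $|b_t|\le1$ and $|\hat\psi|\le1$, we have $|a_\epsilon|\le M+2$ on the
event in (ii). Truncate every $a_t$ at $\pm(M+2)$. This preserves
monotonicity and continuity in $t$, and leaves $\varphi_\epsilon$ unchanged on
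that event. Extend $a_t$ and $b_t$ to $t=\pm\infty$ by their limits, and let
$f_t$ be $a_t+b_t-D$ minus its mean. By (ii) and (iii), $|D|\le M$ almost
everywhere, so $|f_t|\le c$. The continuous nondecreasing function
$P_0(b_t-a_t)$ rises by at most $B=2M+6$ in total. For $2\le N\le m$, cut
$[-\infty,\infty]$ into $N$ intervals on each of which it rises by at most
$B/N$.

If $|h|\le c$ and $\|h\|^2\le1/N$, expanding the fourth power gives
\begin{equation}\label{eq:four}
 \E(\G h)^4\le3\|h\|^4+m^{-1}P_0(h-P_0h)^4\le c/N^2.
\end{equation}

\paragraph{One interval.}
On one of the intervals, say $[r,u]$, let $h_t$ be $(a_r-a_t)/B$ or
$(b_t-b_r)/B$. It is continuous and nondecreasing in $t$, takes values in
$[0,1]$, and has $P_0h_u\le1/N\le1/2$. Introduce independent uniform variables
$U_i$ on $(0,1)$ and set
\[
 X_i(t)=\mathbf 1\{U_i>h_t(O_i)\},\qquad
 \Lambda_t=\frac1{\sqrt m}\sum_{i=1}^m\Bigl(1-\frac{X_i(t)}{1-P_0h_t}\Bigr).
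\]
The $X_i$ are independent, nonincreasing, right-continuous indicator processes
with $\E X_i(t)=1-P_0h_t$. Hence $\Lambda$ is a martingale in the filtration
that they generate. Moreover
$\E(\Lambda_t\mid O_1,\dots,O_m)=\G h_t/(1-P_0h_t)$. Jensen's inequality and
Doob's $L^4$ inequality give
\[
 \E\sup_t(\G h_t)^4\le\E\sup_t\Lambda_t^4\le(4/3)^4\,\E\Lambda_u^4\le c/N^2.
\]
The last step is the calculation~\eqref{eq:four} for the indicators
$1-X_i(u)$, whose mean is at most $1/N$.

\paragraph{Summation.}
If $[r,u]$ contains a point $s$ with $\|f_s\|^2\le1/N$, then on that interval
\[
 \sup_t|\G f_t|\le|\G f_s|+2\sup_t|\G(a_t-a_r)|+2\sup_t|\G(b_t-b_r)|,
\]
and the right side has fourth moment at most $c/N^2$. Summing over these
intervals gives
\[
 \E\sup\{(\G f_t)^4:\|f_t\|^2\le1/N\}\le c/N.
\]
By (ii) and (iii), with probability tending to one,
$\|f_\epsilon\|^2\le1/N$ and $\G f_\epsilon=\G(D^*-D)$. Markov's inequality,
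with $n\to\infty$ and then $N\to\infty$, proves~\eqref{eq:key}.\qed

\end{document}
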